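# In-Context Learners Can Withstand Attacks on the Whole Prompt: A Square-Root Law for Universal Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees of universal robustness in in-context learning let the adversary perturb the query and assume that the demonstrations are clean. We determine when robustness is possible if an adversary who sees the whole prompt may move every demonstration and the query by up to $\epsilon$. Suppose that tasks are labeled by a class of VC dimension $m$ and that labels are constant within distance $\lambda\epsilon$ of the data. For Euclidean attacks and any fixed target error, the critical margin is $\lambda=\Theta(\sqrt m)$. Above it, a single learner is robust on every such task from $O(m)$ demonstrations, in any input dimension. Below it, there is a class on which every learner is reduced to random guessing, however long the prompt. We find the critical margin for every $\ell_p$ norm. It is $m^{1/p}$ for $p\le2$ and $\min\{m,\sqrt{pm}\}$ for $p\ge2$. The law already governs linear classifiers in Euclidean $\mathbb R^d$, for which polynomially many demonstrations suffice if and only if $\lambda=\Omega(\sqrt d)$. On finite input sets, adversarially pretrained transformers of sufficient width attain the minimax error up to a constant factor.

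## 1 Introduction

Small perturbations of an input can change the prediction of an accurate model (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) defends against them, but it is expensive and must be repeated for each task. Kumano, Kera, and Yamasaki (2025) proposed to pay this cost once, by pretraining a *universally robust* model that adapts to new tasks in context. They gave evidence for this possibility with single-layer linear transformers. Kumano (2026) then showed that deeper linear transformers attain the robust Bayes error on a family of Gaussian mixtures. For unrestricted learners, the statistical question is now settled: every VC class can be learned robustly at the standard rate (Montasser, 2026; Hanneke and Shaeiri, 2026).

All of these results trust the demonstrations. An in-context learner, however, receives the demonstrations and the query in one input. An attacker with access to that input can alter all of it and can tailor the demonstrations to the query. A robust foundation model therefore faces a stronger question: *Can one in-context learner be robust on every task of a rich family when its whole prompt is attacked?*

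We answer this question for binary classification. The answer depends on the VC dimension $m$ of the family and on its margin $\lambda$, the distance from the data to the decision boundary in units of the attack radius. When only the query is attacked, $\lambda=1$ is enough. When the whole prompt is attacked, the margin must grow with $m$, at a rate set by the smoothness of the norm.

We prove the following.

- **Universal robustness above a threshold.** For every VC class and Euclidean attacks, margin $\sqrt m\,\mathrm{polylog}(1/\alpha)$ and $O((m/\alpha)\log(1/\alpha))$ demonstrations give robust error $\alpha$. There is no other assumption on the distribution and no dependence on the input dimension (Theorem 3.3).
- **Impossibility below the threshold.** For every $\ell_p$ norm, the dependence of our margin on $m$ is optimal up to a constant factor. Below it, the minimax error can equal $1/2$ for every prompt length (Theorem 3.4).
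- **The same law for linear classifiers.** In Euclidean $\mathbb R^d$, a convex program is robust with $O(d)$ demonstrations at margin $O(\sqrt d)$. At margin $o(\sqrt d)$, every learner needs superpolynomially many (Theorems 3.1 and 3.2).

The main difficulty is to gain the square root. The natural approach makes the learner's score insensitive to the attack, and it requires $\lambda\gtrsim m$. We instead control the *second differences* of the score. This suffices because each prediction depends only on nonnegative increments of the score.

## 2 Related Work

**Attacks on the Query.** Kumano et al. (2025) and Kumano (2026) analyze specific architectures and data models with clean demonstrations. Montasser (2026) and Hanneke and Shaeiri (2026) obtain robust error $O(m/N)$ from $N$ clean examples for every perturbation model. Our lower bounds show that these guarantees can fail completely once the demonstrations are perturbed by the same small amount as the query.

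**Attacks on the Demonstrations.** Anwar et al. (2024), Li et al. (2025), and Fu et al. (2025) study transformers when context tokens are modified or appended and the query is clean. In ordinary training, small perturbations aimed at one test point are known as targeted clean-label poisoning (Shafahi et al., 2018; Geiping et al., 2021). Distribution-free theory covers adversaries who replace a few examples (Gao et al., 2021; Hanneke et al., 2022) or add correctly labeled ones (Blum et al., 2021). Our adversary modifies every example. Gaussian smoothing of the training set (Weber et al., 2023) certifies predictions against norm-bounded changes, but the norm of the added noise grows with the input dimension. We know of no earlier dimension-free guarantee for general VC classes in our model.

**Related Techniques.** A factor $\sqrt d$ also appears in misspecified linear prediction (Du et al., 2020; Lattimore et al., 2020), and our lower bound for linear classifiers adapts their use of nearly orthogonal vectors. Our upper bound starts from weighted majority (Littlestone and Warmuth, 1994) in the transductive setting (Kakade and Kalai, 2005). The smoothing operator is a discrete, multiplicative relative of the envelopes of Lasry and Lions (1986) and Azagra and Mudarra (2021). Its analysis uses an exponential potential in the style of Pinelis (1994) and the principle behind Glaeser's (1963) inequality for nonnegative smooth functions. The general lower bound uses the graph covers of Arzhantseva, Guentner, and Špakula (2012).

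## 3 Theoretical Results

**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive universal constants, which we do not optimize. A prompt has $N$ demonstrations and $n:=N+1$ tokens.

### 3.1 Problem Setup

**Tasks.** Let $\mathcal X$ be a subset of a normed space $\mathcal B$, and let $\epsilon>0$ be the attack radius. Let $\mathcal H$ be a nonempty class of functions $\mathcal X\to\{\pm1\}$ of VC dimension at most $m$, where $m\ge1$. An example $(x,y)$ has *margin $\lambda>0$ under $h$* if
$$h(z)=y\quad\text{for all }z\in\mathcal X\text{ with }\|z-x\|\le\lambda\epsilon .$$
A *task* is a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. It has *margin $\lambda$ up to noise $\nu$* if, for some $h\in\mathcal H$, a random example has margin $\lambda$ under $h$ with probability at least $1-\nu$. When we do not mention noise, $\nu=0$.

**Whole-Prompt Attack.** An in-context learner $A$ maps $N$ demonstrations, a query, and a random seed to a label. It may depend on $\mathcal H$, the norm, $\epsilon$, and $\lambda$, but not on the task. For $(x_i,y_i)_{i\in[n]}$ drawn independently from $\mathcal D$, define
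$$\mathrm{Err}_N(A,\mathcal D):=\mathbb P\Big[\exists\,z_1,\dots,z_n\in\mathcal X:\ \max_i\|z_i-x_i\|\le\epsilon,\ \ A\big((z_i,y_i)_{i\le N},z_n\big)\ne y_n\Big].$$
The adversary thus knows the learner, its seed, and the entire clean prompt. We assume that these events are measurable, which is automatic for countably supported tasks and seeds.

**Universal Robustness.** We measure a learner by its worst task:
$$R_N(\mathcal H,\lambda):=\inf_A\ \sup_{\mathcal D\text{ with margin }\lambda}\mathrm{Err}_N(A,\mathcal D).$$
Random guessing gives $R_N\le1/2$. Since a learner may ignore demonstrations, $R_N$ is nonincreasing in $N$.

**Smoothness of the Norm.** For $s\in[1,2]$ and $K\ge1$, a norm is *$(s,K)$-smooth* if
$$\tfrac12\big(\|x+\delta\|^s+\|x-\delta\|^s\big)\le\|x\|^s+K\|\delta\|^s\qquad\text{for all }x,\delta\in\mathcal B .$$
Every norm is $(1,1)$-smooth. The $\ell_p$ norm is $(p,1)$-smooth for $1\le p\le2$ by Clarkson's inequality, and $(2,p-1)$-smooth for $2\le p<\infty$ (Ball et al., 1994).

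### 3.2 Linear Classifiers

We begin with $\mathcal H_{\rm lin}=\{x\mapsto\operatorname{sgn}\langle w,x\rangle:w\neq0\}$ on $\mathcal X=\mathbb R^d$, which has VC dimension $d$.

**Small Margins Require Very Long Prompts.**

> **Theorem 3.1 (Lower bound for linear classifiers).** Let $d\ge5$ and $\lambda\ge1$, and use any $\ell_p$ norm with $1\le p\le\infty$. Then
> $$R_N(\mathcal H_{\rm lin},\lambda)\ge\frac12\Big(1-\frac NJ\Big),\qquad J=\Big\lfloor\max\big\{e^{cd/\lambda^2},\ d^{\,c\sqrt d/\lambda}\big\}\Big\rfloor .$$

The attack changes one coordinate of each demonstration and leaves the query untouched. These changes tilt the apparent decision boundary until it passes through the query. At constant margin, a learner therefore needs $e^{\Omega(d)}$ demonstrations, whereas $O(d)$ suffice when only the query is attacked.

**Large Margins Admit an Efficient Learner.** Given demonstrations $(z_i,y_i)$, put $b_i=y_iz_i/\epsilon$ and solve the convex program
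$$\min_{w\in\mathbb R^d,\ t\in(0,\infty)^N}\ \sum_{i}\Big[\tfrac12\big(t_i-\langle b_i,w\rangle\big)^2-\ln t_i\Big]+50n^2\|w\|_2^2 .\tag{1}$$
On the query $z$, predict $\operatorname{sgn}\langle w,z\rangle$.

> **Theorem 3.2 (Upper bound for linear classifiers).** Under Euclidean attacks, this learner has error at most $101d/n+20\sqrt n/\lambda$ on every task with margin $\lambda$ for $\mathcal H_{\rm lin}$.

Both theorems are proved in Appendix A. Together they show that, for any fixed target error in $(0,1/2)$, polynomially many demonstrations suffice if and only if $\lambda=\Omega(\sqrt d)$.

### 3.3 Universal Robustness

**The Square-Root Law Holds for Every VC Class.** Our main theorem requires no linear structure in the class.

> **Theorem 3.3 (Robustness to whole-prompt attacks).** Let the norm be $(s,K)$-smooth, let $n\ge m$, and put $L=m\log_2(en/m)$. If
> $$\lambda\ \ge\ C\,(KL)^{1/s}\ln(en/m),$$
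> then one learner $A$ satisfies
> $$\mathrm{Err}_N(A,\mathcal D)\le C\,\frac Ln$$
> for every task $\mathcal D$ that has margin $\lambda$ up to noise $L/(6n)$.

The error is within a logarithmic factor of the optimal rate $m/n$ for learning without an adversary. Appendix B gives the proof.

*Why second differences suffice.* The learner reads the labels in order and maintains a nondecreasing score, which is a smoothed count of mistakes. On the clean inputs $\mathbf x$, the score grows by $O(L)$ in total. An error at position $k$ forces the $k$-th increment $G_k$ to be large at the attacked inputs $\mathbf x+\boldsymbol\delta$. Because $G_k$ is nonnegative everywhere,
$$G_k(\mathbf x+\boldsymbol\delta)\le G_k(\mathbf x+\boldsymbol\delta)+G_k(\mathbf x-\boldsymbol\delta)=2G_k(\mathbf x)+\text{a second difference}.$$
In Euclidean space, smoothing at scale $\lambda$ makes the second difference about $L/\lambda^2$. When this is small, every successful attack is charged to a large increment at the *clean* inputs. Only $O(L)$ positions can be charged, although each may face a different attack.

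**The Margin Cannot Be Reduced.** Define
$$\lambda_p(m):=\begin{cases}m^{1/p}&(1\le p\le2),\\ \min\{m,\sqrt{pm}\}&(2<p\le\infty).\end{cases}$$

> **Theorem 3.4 (Impossibility below the threshold).** Let $1\le p\le\infty$ and $\lambda\le c\,\lambda_p(m)$. There is a class $\mathcal H$ of VC dimension at most $m$ on the sequence space $\ell_p$ such that $R_N(\mathcal H,\lambda)=1/2$ for every $N$.

The proof is in Appendix C. Its attack does not depend on the learner, so the bound applies to every architecture and every pretraining method. Theorem 3.3 gives the matching positive statement.

> **Corollary 3.5 (Critical margin).** Let $\mathcal X\subseteq\ell_p$ and $\alpha\in(0,1/2)$. If $\lambda\ge C\lambda_p(m)\ln^2(2/\alpha)$ and $N\ge C(m/\alpha)\ln(2/\alpha)$, then $R_N(\mathcal H,\lambda)\le\alpha$.

> **(Informal summary)** Fix the target error. If the margin is well above $\lambda_p(m)$, attacks on the demonstrations cost only a constant factor in prompt length. If it is well below, no prompt length is enough in general.

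*Finite-dimensional $\ell_\infty$ attacks.* On $\mathbb R^d$, the $\ell_\infty$ norm is within a factor $e$ of the $\ell_p$ norm with $p=\max\{2,\ln d\}$. For fixed target error, margin $O(\sqrt{m\log(2d)})$ is therefore enough under the norm studied by Kumano et al. (2025). For linear classifiers, this matches Theorem 3.1 up to a factor $\sqrt{\log d}$.

**A Linear Margin Gives Vanishing Error in Every Norm.** The margin in Corollary 3.5 grows slowly as $\alpha\to0$. This growth can be avoided once $\lambda\gtrsim m$.

> **Theorem 3.6 (Fixed margin).** For any norm, if $n\ge m$ and $\lambda\ge11m$, then
> $$R_N(\mathcal H,\lambda)\le\frac{2m}{n}\Big(\frac{en}{m}\Big)^{11m/\lambda}.$$

Appendix D contains the proof. In $\ell_1$ and $\ell_\infty$, the worst-case limit of $R_N$ thus falls from $1/2$ to $0$ at $\lambda=\Theta(m)$. When $\lambda\ge11m\ln(en/m)$, the error is at most $2em/n$, which is the standard rate with no logarithmic loss.

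**Context Hijacking Can Be Handled Simultaneously.** Suppose that the adversary may also replace $q$ demonstrations, including their labels, by arbitrary ones. Voting over disjoint blocks, as in Levine and Feizi (2021), extends all of our upper bounds.

> **Corollary 3.7 (Hijacked demonstrations).** For every learner $A$ that uses $N$ demonstrations, there is a learner that uses $(4q+1)N$ and has error at most $4\,\mathrm{Err}_N(A,\mathcal D)$ against this stronger adversary, on every task $\mathcal D$.

### 3.4 Adversarial Pretraining

We now show that adversarial pretraining can produce a learner with the minimax guarantee. Let $\mathcal X$ be finite, as it is for digital images, and suppose that some task has margin $\lambda$.

**Transformer.** Each token is the one-hot encoding of an element of $\mathcal X\times\{+1,-1,\text{blank}\}$. The query attends to the $N\ge1$ demonstrations through one softmax head with a residual connection. A ReLU network with one hidden layer then outputs a real number $F$, whose sign is the prediction.

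**Pretraining.** For a distribution $\Pi$ over tasks, the parameters minimize
$$\mathbb E_{\mathcal D\sim\Pi}\ \mathbb E_{(x_i,y_i)_{i\in[n]}\sim\mathcal D^n}\Big[\max_{z_i\in\mathcal X,\ \|z_i-x_i\|\le\epsilon}\big(F((z_i,y_i)_{i\le N},z_n)-y_n\big)^2\Big].\tag{2}$$

> **Proposition 3.8 (Pretraining attains the minimax error).** There is a finitely supported $\Pi$ such that, at every sufficiently large width, (2) has a global minimizer, and every global minimizer has error at most $8R_N(\mathcal H,\lambda)$ on every task with margin $\lambda$.

The proof is a minimax argument, given in Appendix E. The guarantee includes tasks outside the support of $\Pi$. The width and the number of pretraining tasks may be very large.

## 4 Conclusion and Limitations

Universal robustness can survive an attack on the whole prompt, and we have determined the margin that it requires in every $\ell_p$ norm. In Euclidean space, that margin is the square root of the VC dimension. Below it, the clean demonstrations assumed in earlier work cannot in general be dispensed with.

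Our thresholds concern the hardest class of a given VC dimension, and particular task families may be easier. For $1<p<\infty$, we do not know whether the error can be driven to zero at the fixed margin $C\lambda_p(m)$. Theorem 3.3 tolerates noise only up to the order of its error, so it does not give Bayes optimality on very noisy tasks.

The learner of Theorem 3.3 is not computationally efficient. Proposition 3.8 concerns global minimizers of a population loss and does not address gradient descent. Efficient learners beyond the linear case remain open. We report no experiments.

## References

- U. Anwar, J. von Oswald, L. Kirsch, D. Krueger, and S. Frei. Adversarial robustness of in-context learning in transformers for linear regression. Preprint, 2024.
- G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.
- D. Azagra and C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. *Adv. Math.*, 2021.
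- K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- A. Blum, S. Hanneke, J. Qian, and H. Shao. Robust learning under clean-label attack. *COLT*, 2021.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
- S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- S. Fu et al. Short-length adversarial training helps LLMs defend long-length jailbreak attacks. Preprint, 2025.
- J. Gao, A. Karbasi, and M. Mahmoody. Learning and certification under instance-targeted poisoning. *UAI*, 2021.
- J. Geiping et al. Witches' brew: Industrial scale data poisoning via gradient matching. *ICLR*, 2021.
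- G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
- S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.
- S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.*, 1994.
- P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.*, 1993.
- S. Kakade and A. Kalai. From batch to transductive online learning. *NeurIPS*, 2005.
- S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.
- S. Kumano, H. Kera, and T. Yamasaki. Adversarially pretrained transformers may be universally robust in-context learners. arXiv:2505.14042, 2025.
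- J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*, 2021.
- T. Li et al. On the robustness of transformers against context hijacking for linear classification. Preprint, 2025.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 1994.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- A. Shafahi et al. Poison frogs! Targeted clean-label poisoning attacks on neural networks. *NeurIPS*, 2018.
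- C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
- M. Weber et al. RAB: Provable robustness against backdoor attacks. *IEEE S&P*, 2023.

## Appendix

We rescale so that $\epsilon=1$. The learners in Theorems 3.2, 3.3, and 3.6 insert the query at a uniformly random position among the demonstrations. Call position $k$ of a clean sequence of $n$ examples *vulnerable* if some attack causes an error when the $k$-th example is the query and is placed at position $k$. Since the examples are i.i.d.,
$$\mathrm{Err}_N(A,\mathcal D)=\frac1n\,\mathbb E[\text{number of vulnerable positions}].\tag{3}$$
For $\mathbf z\in\mathcal X^n$, let $T(\mathbf z)=\{(h(z_1),\dots,h(z_n)):h\in\mathcal H\}$. The Sauer–Shelah lemma gives $|T(\mathbf z)|\le(en/m)^m$ for $n\ge m$.

## A Proof of Theorems 3.1 and 3.2 (Linear Classifiers)

### A.1 Lower Bound

**Nearly orthogonal vectors.** We need Euclidean unit vectors $g_1,\dots,g_J\in\mathbb R^{d-1}$ with $|\langle g_i,g_j\rangle|\le1/(2\lambda)$ for $i\ne j$. Two constructions give the two terms in $J$.

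First, take normalized random sign vectors. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-(d-1)/(8\lambda^2)}$. Hence any $J\le e^{(d-1)/(16\lambda^2)}$ is attainable.

Second, following DeVore (2007), choose a prime $Q$ with $\sqrt{d-1}/2\le Q\le\sqrt{d-1}$. Take the normalized indicator vectors of the graphs, in $\mathbb F_Q^2$, of all polynomials of degree at most $t=\lfloor Q/(2\lambda)\rfloor$. Their inner products lie in $[0,t/Q]$, and there are $Q^{t+1}\ge d^{\,c\sqrt d/\lambda}$ of them.

**Tasks.** Fix $M>0$. For $u\in[-M,M]^{d-1}$, the task $\mathcal D_u$ draws $j\in[J]$ and $y\in\{\pm1\}$ independently and uniformly, and sets
$$x=\big(2\lambda y+\langle u,g_j\rangle,\ \ 2dM\,g_j\big).$$
The vector $w=(1,-u/(2dM))$ satisfies $y\langle w,x\rangle=2\lambda$. Its dual norm is at most $\|w\|_1\le3/2$, so $\mathcal D_u$ has margin $\lambda$.

**Attack.** Draw $u$ uniformly from the cube. Let the query have index $j$ and label $y$, and let the demonstrations have indices $j_i$ and labels $y_i$. With probability at least $1-N/J$, every $j_i$ differs from $j$. On this event, add $2\lambda y\langle g_j,g_{j_i}\rangle\in[-1,1]$ to the first coordinate of the $i$-th demonstration.

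Put $v=u+2\lambda yg_j$. The first coordinate of the $i$-th demonstration is now $2\lambda y_i+\langle v,g_{j_i}\rangle$, and that of the query is $\langle v,g_j\rangle$. Given all indices and demonstration labels, the attacked prompt therefore depends on $(u,y)$ only through $v$. The total variation distance between the laws of $v$ given $y=1$ and given $y=-1$ tends to zero as $M\to\infty$. On the above event, every learner thus errs with probability at least $1/2-o(1)$. Letting $M\to\infty$ proves Theorem 3.1. ∎

### A.2 Upper Bound

**Optimality conditions.** Put $\kappa=10n$. The objective (1) is strictly convex and tends to infinity at infinity and at the boundary of its domain, so it has a unique minimizer. With $\mu_i=1/t_i$, this minimizer satisfies
$$t_i=\mu_i+\langle b_i,w\rangle,\qquad\kappa^2w=\sum_i\mu_ib_i .\tag{4}$$
Multiplying the first equation by $\mu_i$ and summing gives $\sum_i\mu_i^2+\kappa^2\|w\|^2\le n$. Hence
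$$\sum_i\mu_i\le n,\qquad\sqrt n\,\|w\|\le1/10.\tag{5}$$

Fix a clean sequence with margin $\lambda$ and write $a_i=y_ix_i$. Some unit vector $w^\circ$ satisfies $\langle a_i,w^\circ\rangle\ge\lambda$ for all $i$. Let $(\bar w,\bar t,\bar\mu)$ solve the same program, with the same $\kappa$, on all $n$ vectors $a_i$. The analogues of (4) and (5) hold for this solution.

**Exceptional positions.** We have $\lambda\sum_i\bar\mu_i\le\kappa^2\langle\bar w,w^\circ\rangle\le\kappa\sqrt n$. So at most $20n^{3/2}/\lambda$ positions have $\bar\mu_i>1/2$.

Next put $p_i=\min\{1,\bar\mu_i\}\,a_i$ and $\tau_i=p_i^\top(\sum_jp_jp_j^\top)^+p_i$, where $+$ denotes the pseudoinverse. These leverage scores sum to at most $d$, so at most $101d$ positions have $\tau_i>1/101$.

By (3), it remains to show that a position $k$ with $\bar\mu_k\le1/2$ and $\tau_k\le1/101$ is not vulnerable.

**Stability.** Let $b_i=a_i+\delta_i$ with $\|\delta_i\|\le1$, and let $(w,t,\mu)$ solve (1) on $(b_i)_{i\ne k}$. All sums below are over $i\ne k$. Define
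$$v=w-\bar w,\qquad\xi=\bar\mu_k\langle a_k,v\rangle,\qquad\rho_i=\frac{|t_i-\bar t_i|}{\sqrt{t_i\bar t_i}},$$
$$D^2=\sum\rho_i^2+\sum(\mu_i-\bar\mu_i)^2+\kappa^2\|v\|^2 .$$
Subtracting the two sets of optimality conditions gives
$$\langle a_i,v\rangle=(t_i-\bar t_i)-(\mu_i-\bar\mu_i)-\langle\delta_i,w\rangle\quad(i\ne k),\tag{6}$$
$$\kappa^2v=\sum(\mu_i-\bar\mu_i)a_i+\sum\mu_i\delta_i-\bar\mu_ka_k .$$
Take the inner product of the second identity with $v$. Using (6), the identity $(\mu_i-\bar\mu_i)(t_i-\bar t_i)=-\rho_i^2$, and then (5), we obtain
$$D^2=-\sum(\mu_i-\bar\mu_i)\langle\delta_i,w\rangle+\sum\mu_i\langle\delta_i,v\rangle-\xi\ \le\ \frac D5+|\xi| .\tag{7}$$

For $x>0$ and $\rho=|x-1|/\sqrt x$, we have $\sqrt x\le1+\rho$ and hence $|x-1|\le\rho+\rho^2$. Thus $\bar\mu_i|t_i-\bar t_i|\le\rho_i+\rho_i^2$. With (5) and (6), this yields
$$\Big(\sum\langle p_i,v\rangle^2\Big)^{1/2}\le2D+D^2+\tfrac1{10}.$$
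Since $\xi=\langle p_k,v\rangle$, the Cauchy–Schwarz inequality gives $\xi^2\le\tau_k\big(\xi^2+\sum\langle p_i,v\rangle^2\big)$. Therefore
$$|\xi|\le\tfrac1{10}\big(2D+D^2+\tfrac1{10}\big).$$
Substituting into (7) gives $0.9D^2\le0.4D+0.01$. Hence $D\le1/2$ and $|\xi|\le1/4$. Finally, $\bar t_k\ge2$, so
$$\langle b_k,w\rangle=(\bar t_k-\bar\mu_k)+\xi\bar t_k+\langle\delta_k,w\rangle\ge\tfrac34\cdot2-\tfrac12-\tfrac1{10}>0 .$$
The prediction is correct, which proves Theorem 3.2. ∎

## B Proof of Theorem 3.3 and Its Corollaries (Robustness)

**Overview.** We construct a slowly growing potential, use it to define a smoothing operator, and apply that operator to the mistake count of weighted majority. Set
$$\eta=\frac{10^{-5}}L,\qquad\beta=\Big(\frac\eta{2K}\Big)^{1/s}\le1 .$$
For large enough $C$, the hypothesis of the theorem implies
$$\beta\lambda\ge4\ln(en/m).\tag{8}$$
Call $\boldsymbol\delta\in\mathcal B^n$ *admissible* if $\|\delta_i\|\le1$ for all $i$. For a function $F$ on $\mathcal B^n$, write
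$$M_{\boldsymbol\delta}F(\mathbf w)=\tfrac12\big(F(\mathbf w+\boldsymbol\delta)+F(\mathbf w-\boldsymbol\delta)\big).$$

> **Lemma B.1 (Potential).** There is an even function $\Psi:\mathcal B^n\to[1,\infty)$ with $\Psi(\mathbf 0)=1$ such that
>
> (a) $M_{\boldsymbol\delta}\Psi\le e^\eta\Psi$ for every admissible $\boldsymbol\delta$;
>
> (b) $|\{i:\|w_i\|>\lambda/2\}|\le L\sqrt{\Psi(\mathbf w)}$ for every $\mathbf w$.

*Proof.* Let $u(x)=(1+\beta^s\|x\|^s)^{1/s}$ and $\Psi(\mathbf w)=\frac1n\sum_ie^{u(w_i)-1}$.

(a) Let $\|\delta\|\le1$. The function $t\mapsto t^{1/s}$ is concave and 1-Lipschitz on $[1,\infty)$. Smoothness of the norm therefore gives
$$\tfrac12\big(u(x+\delta)+u(x-\delta)\big)\le\big(u(x)^s+K\beta^s\big)^{1/s}\le u(x)+K\beta^s .$$
Also $|u(x+\delta)-u(x-\delta)|\le2\beta$. Since $\cosh\beta\le e^{\beta^2/2}\le e^{K\beta^s}$,
$$\tfrac12\big(e^{u(x+\delta)}+e^{u(x-\delta)}\big)\le e^{u(x)+K\beta^s}\cosh\beta\le e^{u(x)+\eta}.$$
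Averaging over the tokens proves (a).

(b) If $\|w_i\|>\lambda/2$, then (8) and $L\ge m$ give $e^{u(w_i)-1}\ge e^{\beta\lambda/2-1}\ge(n/L)^2$. If there are $t$ such indices, then $\Psi(\mathbf w)\ge tn/L^2\ge t^2/L^2$. ∎

> **Lemma B.2 (Smoothing).** There is an operator $\mathcal S$, taking bounded nonnegative functions on $\mathcal X^n$ to bounded nonnegative functions on $\mathcal B^n$, with these properties.
>
> (a) $\mathcal S$ is monotone, subadditive, and positively homogeneous, and $\mathcal Sf\ge f$ on $\mathcal X^n$.
>
> (b) $e^{-\eta}\mathcal Sf\le M_{\boldsymbol\delta}\mathcal Sf\le e^{\eta}\mathcal Sf$ for every admissible $\boldsymbol\delta$.
>
> (c) Fix $\mathbf x\in\mathcal X^n$ and $a>0$. If $f(\mathbf z)\le a\,\Psi(\mathbf w-\mathbf x)\Psi(\mathbf w-\mathbf z)$ for all $\mathbf z\in\mathcal X^n$ and $\mathbf w\in\mathcal B^n$, then $\mathcal Sf(\mathbf w)\le a\,\Psi(\mathbf w-\mathbf x)$ for all $\mathbf w$.

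*Proof.* Define
$$F^{(0)}(\mathbf w)=\sup_{\mathbf z\in\mathcal X^n}\frac{f(\mathbf z)}{\Psi(\mathbf w-\mathbf z)},\qquad F^{(t+1)}=\max\Big\{F^{(t)},\ e^{-\eta}\sup_{\boldsymbol\delta\text{ admissible}}M_{\boldsymbol\delta}F^{(t)}\Big\}.$$
This sequence is nondecreasing and bounded by $\sup f$. Let $\mathcal Sf$ be its pointwise limit.

(a) Each step preserves monotonicity, subadditivity, and positive homogeneity in $f$. Taking $\mathbf z=\mathbf w$ shows that $F^{(0)}\ge f$ on $\mathcal X^n$.

(b) For the upper bound, let $t\to\infty$ in $M_{\boldsymbol\delta}F^{(t)}\le e^\eta F^{(t+1)}$.

For the lower bound, consider the nonnegative functions $F$ that satisfy $M_{\boldsymbol\delta}F\ge e^{-\eta}F$ for all admissible $\boldsymbol\delta$. This family is closed under translations, nonnegative linear combinations, and bounded suprema. It contains $1/\Psi$, because convexity of $t\mapsto1/t$ and Lemma B.1(a) give
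$$M_{\boldsymbol\delta}(1/\Psi)\ge1/M_{\boldsymbol\delta}\Psi\ge e^{-\eta}/\Psi .$$
It therefore contains every $F^{(t)}$, and also $\mathcal Sf$.

(c) The hypothesis says that $F^{(0)}\le a\Psi(\cdot-\mathbf x)$. By Lemma B.1(a), this bound passes from $F^{(t)}$ to $F^{(t+1)}$. ∎

**Mistake counts.** For $\mathbf z\in\mathcal X^n$, treat the at most $2^L$ vectors in $T(\mathbf z)$ as experts of initial weight one. Weighted majority predicts $n$ labels in order, with a fixed rule for ties. After each round, it halves the weight of every expert that was wrong. Each of its own mistakes removes at least a quarter of the total weight. If some expert makes $b$ mistakes, the algorithm therefore makes at most $(L+b)/\log_2(4/3)\le3(L+b)$.

For a label string $v$ of length at most $n$, let
$$f_v(\mathbf z)=L+(\text{number of mistakes of weighted majority on }v),\qquad F_v=\mathcal Sf_v .$$
Write $v+$ and $v-$ for the two extensions of $v$ by one label. Exactly one of them adds a mistake, so
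$$f_{v\pm}\ge f_v\ge L,\qquad f_{v+}+f_{v-}=2f_v+1.\tag{9}$$

**The learner.** Suppose that the query is placed at position $k$. Let $\mathbf z$ list all $n$ observed inputs, and let $v$ list the first $k-1$ labels. Predict the label $y$ that minimizes $F_{vy}(\mathbf z)$, again with a fixed rule for ties.

Call a clean sequence $(\mathbf x,\mathbf y)$ *good* if all but at most $L$ of its examples have margin $\lambda$ under a single $h\in\mathcal H$. We show that a good sequence has $O(L)$ vulnerable positions.

**Step 1: The scores are small near the clean inputs.** Let $v$ be a prefix of $\mathbf y$, and take any $\mathbf z\in\mathcal X^n$ and $\mathbf w\in\mathcal B^n$. If $\|z_i-x_i\|>\lambda$, then $w_i$ is more than $\lambda/2$ away from $x_i$ or from $z_i$. By Lemma B.1(b), the expert given by $h$ on $\mathbf z$ makes at most
$$L+L\sqrt{\Psi(\mathbf w-\mathbf x)}+L\sqrt{\Psi(\mathbf w-\mathbf z)}$$
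mistakes on $\mathbf y$. Since $\Psi\ge1$, it follows that
$$f_v(\mathbf z)\le13L\sqrt{\Psi(\mathbf w-\mathbf x)\Psi(\mathbf w-\mathbf z)} .$$
Apply Lemma B.2(c) to $f_v$ and to $f_v^2$. For admissible $\boldsymbol\delta$, we have $\Psi(\boldsymbol\delta)=M_{\boldsymbol\delta}\Psi(\mathbf 0)\le e^\eta$. Hence
$$F_v(\mathbf x)\le13L,\qquad\mathcal S(f_v^2)(\mathbf x+\boldsymbol\delta)\le169e^\eta L^2\le200L^2.\tag{10}$$

Define the increments $G_k=F_{y_1\cdots y_k}-F_{y_1\cdots y_{k-1}}$. By (9), monotonicity, and (10),
$$G_k\ge0\ \text{ on all of }\mathcal B^n,\qquad\sum_{k=1}^nG_k(\mathbf x)\le13L.\tag{11}$$

**Step 2: An error forces a large increment at the attacked inputs.** Suppose that the learner errs at position $k$ on $\mathbf z=\mathbf x+\boldsymbol\delta\in\mathcal X^n$, where $\boldsymbol\delta$ is admissible. Let $v=y_1\cdots y_{k-1}$ and $a=200L$. From (9) and $2f_v/a\le1+f_v^2/a^2$,
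$$(2+2/a)f_v\le f_{v+}+f_{v-}+f_v^2/a^2 .$$
Apply $\mathcal S$ and evaluate at $\mathbf z$. Using Lemma B.2(a), the bound $F_v(\mathbf z)\ge L$, and (10), we get
$$\big(F_{v+}-F_v\big)(\mathbf z)+\big(F_{v-}-F_v\big)(\mathbf z)\ge\frac{2L}a-\frac{200L^2}{a^2}=\frac1{200}.$$
The learner chose a label with the smaller increment and was wrong. The true label therefore satisfies
$$G_k(\mathbf x+\boldsymbol\delta)\ge1/400.\tag{12}$$

**Step 3: The increment is also large at the clean inputs.** By nonnegativity of $G_k$, Lemma B.2(b), and (10),
$$\begin{aligned}G_k(\mathbf x+\boldsymbol\delta)&\le2M_{\boldsymbol\delta}G_k(\mathbf x)\le2e^\eta F_{vy_k}(\mathbf x)-2e^{-\eta}F_v(\mathbf x)\\&=2e^{-\eta}G_k(\mathbf x)+4\sinh(\eta)\,F_{vy_k}(\mathbf x)\\&\le2G_k(\mathbf x)+65\eta L\le2G_k(\mathbf x)+1/800 .\end{aligned}$$
With (12), this gives $G_k(\mathbf x)\ge1/1600$ at every vulnerable position. By (11), a good sequence has at most $20800L$ vulnerable positions.

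**Conclusion.** Let $h$ witness that the task has margin $\lambda$ up to noise $L/(6n)$. The number of examples without margin under $h$ is binomial with mean at most $L/6$. By the Chernoff bound, the sequence fails to be good with probability at most $(e/6)^L\le2^{-L}\le m/n\le L/n$. Equation (3) now gives $\mathrm{Err}_N(A,\mathcal D)\le20801L/n$. ∎

**Proof of Corollary 3.5.** Use only $n_0=\lceil C_1(m/\alpha)\ln(2/\alpha)\rceil$ tokens, where $C_1$ is a large constant. Then $\ln(en_0/m)=O(\ln(2/\alpha))$, and the error in Theorem 3.3 is at most $\alpha$. The required margin is $O\big((Km)^{1/s}\ln^2(2/\alpha)\big)$. Take $(s,K)=(p,1)$ for $p\le2$, the better of $(2,p-1)$ and $(1,1)$ for $2<p<\infty$, and $(1,1)$ for $p=\infty$. ∎

**Proof of Corollary 3.7.** Run $A$ on $4q+1$ disjoint blocks with the same query and take a majority vote. An error requires $2q+1$ wrong votes. At least $q+1$ of these come from blocks with no replaced demonstration, and each such block admits a successful norm-bounded attack. The expected number of blocks that admit such an attack is $(4q+1)\mathrm{Err}_N(A,\mathcal D)$. Markov's inequality completes the proof. ∎

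## C Proof of Theorem 3.4 (Impossibility)

**Overview.** Each task has a hidden state, and every input encodes that state. Neighboring states differ in one label and have nearby encodings, which makes the attack possible. States whose encodings are within $2\lambda$ differ in few labels, which keeps the VC dimension small.

**States.** Put $r=\lfloor m/20\rfloor$. For each $J\ge3$, take a finite $J$-regular bipartite graph of girth greater than $4r+2$. One exists by Erdős and Sachs (1963), after passing to a bipartite double cover. By König's theorem, its edge set $E$ has a proper coloring with colors $[J]$. Fix a vertex $a_0$.

A *state* is a set $\omega\subseteq E$ whose odd-degree vertices form the set $\{a_0\}\triangle\{a\}$ for some vertex $a=a(\omega)$. Let $\Omega_J$ be the set of states, and define the labels
$$\sigma_j(\omega)=(-1)^{\text{number of edges of color }j\text{ in }\omega}\qquad(j\in[J]).$$
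Let $\omega^j$ be obtained from $\omega$ by toggling the edge of color $j$ at $a(\omega)$. The map $\omega\mapsto\omega^j$ is an involution of $\Omega_J$. It flips $\sigma_j$ and preserves all other labels.

**Embedding.** Identify $\omega$ with its indicator vector. For $p\le2$, let $\iota(\omega)=\omega$. For $p>2$, let
$$\iota(\omega)=\big(2^{-|E|/p}\langle\zeta,\omega\rangle\big)_{\zeta\in\{\pm1\}^E}.$$
In both cases, $\|\iota(\omega)-\iota(\omega^j)\|_p=1$.

Suppose that $|\omega\triangle\omega'|=t$. For $p\le2$, the distance between the images is $t^{1/p}$. For $p>2$, it is the $L_p$ norm of a sum of $t$ independent uniform signs. This norm is at least a universal constant times $\min\{t,\sqrt{pt}\}$ (Hitczenko, 1993), and it equals $t$ for $p=\infty$. Since $r+1>m/20$, a small enough $c$ in the theorem ensures that
$$\|\iota(\omega)-\iota(\omega')\|_p\le2\lambda\ \Longrightarrow\ |\omega\triangle\omega'|\le r.\tag{13}$$

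Call a pair $(J,j)$ with $j\in[J]$ a *site*. Give the sites distinct multiples $b_{J,j}$ of $3\lambda$, and define
$$x_j(\omega)=(b_{J,j},\iota(\omega),0,0,\dots)\in\ell_p\qquad(\omega\in\Omega_J).$$
Closed balls of radius $\lambda$ around points of different sites are disjoint.

**The class.** Suppose that $z$ lies within $\lambda$ of some $x_j(\omega)$. Its site $(J,j)$ is then unique. Fix one such state $\omega_z$, and put $h_0(z)=\sigma_j(\omega_z)$. At all other points, put $h_0(z)=1$. For $\omega\in\Omega_J$, define
$$h_\omega(z)=\begin{cases}\sigma_j(\omega)&\text{if $z$ has site $(J,j)$ for some $j$ and }|\omega\triangle\omega_z|\le r,\\h_0(z)&\text{otherwise.}\end{cases}$$
Let $\mathcal H$ consist of all $h_\omega$, over all $J$. By (13), the example $(x_j(\omega),\sigma_j(\omega))$ has margin $\lambda$ under $h_\omega$.

**VC dimension.** If $r=0$, then $\mathcal H=\{h_0\}$. Let $r\ge1$, and suppose that $z_1,\dots,z_k$ are shattered, where $k=20r$. Some $h_{\omega^\circ}$ disagrees with $h_0$ at all of these points. They therefore belong to the same $J$, and $|\omega^\circ\triangle\omega_{z_i}|\le r$ for each $i$. Any $h_\omega$ that disagrees with $h_0$ at one of them has $\omega\in\Omega_J$ and $|\omega\triangle\omega^\circ|\le2r$. We count the patterns produced by such states.

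By the girth condition, $\omega\triangle\omega^\circ$ is a forest. Its odd-degree vertices form the set $\{a(\omega)\}\triangle\{a(\omega^\circ)\}$, so it is a possibly empty path $P_\omega$ starting at $a(\omega^\circ)$. Again by girth, two such paths share an initial segment and no later edge.

The paths $P_{\omega_{z_i}}$ have at most $kr+1$ initial segments in total. All $k$ distances $|\omega\triangle\omega_{z_i}|$ are determined by the length of $P_\omega$ and by the longest of these segments with which it begins. This leaves at most $(kr+1)(2r+1)$ possibilities.

The points involve at most $k$ colors, and $\sigma_j(\omega)\ne\sigma_j(\omega^\circ)$ for at most $2r$ colors. This leaves at most $\sum_{i\le2r}\binom ki\le(10e)^{2r}$ possibilities for the relevant labels.

The distances and the labels determine the pattern of $h_\omega$. Including the pattern of $h_0$, the number of patterns is at most
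$$1+(20r^2+1)(2r+1)(10e)^{2r}\le1+2^{6r}2^{10r}<2^{20r}.$$
This contradicts shattering, so the VC dimension is less than $20r\le m$.

**Attack.** Draw $\omega$ uniformly from $\Omega_J$, and let the task be uniform on $\{(x_j(\omega),\sigma_j(\omega)):j\in[J]\}$. With probability $(1-1/J)^N$, the color $j$ of the query occurs in no demonstration. On this event, replace $\iota(\omega)$ in every token by $\frac12(\iota(\omega)+\iota(\omega^j))$. Each token moves by $1/2$.

Given the colors of all tokens, the states $\omega$ and $\omega^j$ are equally likely. They produce the same attacked prompt and opposite query labels. Every learner therefore has average error at least $\frac12(1-1/J)^N$. Letting $J\to\infty$ gives $R_N(\mathcal H,\lambda)=1/2$. ∎

## D Proof of Theorem 3.6 (Fixed Margin)

Call two vectors in $\{\pm1\}^n$ neighbors if they differ in one coordinate. A set $V\subseteq\{\pm1\}^n$ of VC dimension at most $m$ contains at most $m|V|$ neighboring pairs (Haussler et al., 1994).

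**Levels.** Put $\theta=11m/\lambda$ and $D=2m(en/m)^\theta$. For $\mathbf z\in\mathcal X^n$, let $V_1=T(\mathbf z)$, and let $V_{t+1}$ consist of the members of $V_t$ with more than $D$ neighbors in $V_t$. Then $|V_{t+1}|\le(en/m)^{-\theta}|V_t|$. Hence $V_t$ is empty for $t>1+\lambda/11$.

Let $\operatorname{lev}(\mathbf y,\mathbf z)$ be the largest $t$ with $\mathbf y\in V_t$, or zero if $\mathbf y\notin T(\mathbf z)$. If $\mathbf y\in T(\mathbf z)$, then all but at most $D$ of its $n$ neighbors have strictly smaller level.

**The learner.** Define
$$\psi(\mathbf y,\mathbf z)=\inf_{\mathbf z'\in\mathcal X^n}\Big[\operatorname{lev}(\mathbf y,\mathbf z')+\tfrac15\max_i\|z_i-z_i'\|\Big].$$
The learner fills in the missing label so as to maximize $\psi$ at the observed inputs.

**Analysis.** Let $(\mathbf x,\mathbf y)$ be a clean sequence with margin $\lambda$. Choose $\mathbf z'$ that attains the infimum for $\psi(\mathbf y,\mathbf x)$ within $1/10$. Since $\psi\le1+\lambda/11$ and $\lambda\ge11$,
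$$\max_i\|x_i-z_i'\|\le5.5+5\lambda/11\le\lambda .$$
Thus $\mathbf y\in T(\mathbf z')$, and all but at most $D$ neighbors $\mathbf y'$ satisfy $\psi(\mathbf y',\mathbf x)\le\psi(\mathbf y,\mathbf x)-9/10$. An attack changes each value of $\psi$ by at most $1/5$, so it cannot close this gap. At most $D$ positions are vulnerable, and (3) completes the proof. ∎

## E Proof of Proposition 3.8 (Pretraining)

**A game between functions and task mixtures.** The tasks with margin $\lambda$ form a finite union of simplices. Let $\mathcal P$ be the convex hull of their $n$-fold products $\mathcal D^n$. This set is compact, and each of its members is a finite mixture. Let $\Omega$ be the finite set of sequences that have positive probability under some member. Choose $P_0\in\mathcal P$ with support $\Omega$.

For a real function $F$ on prompts and $\omega\in\Omega$, let $g_F(\omega)$ be the maximum of $|F-y_n|$ over all attacks on $\omega$. Put
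$$\mathcal L(F,P)=\mathbb E_{\omega\sim P}\,g_F(\omega)^2 .$$
This is continuous, convex in $F$, and linear in $P$. Clipping $F$ to $[-1,1]$ does not increase it.

If $F$ is the output of a learner $A$ averaged over its seed, then $\mathcal L(F,\mathcal D^n)\le4\,\mathrm{Err}_N(A,\mathcal D)$. By the minimax theorem, the game with payoff $\mathcal L(F,\frac12(P_0+P))$ therefore has a saddle point $(F^*,P^*)$ of value at most $4R_N$. As the loss is nonnegative,
$$\mathcal L(F^*,\mathcal D^n)\le8R_N\quad\text{for every task with margin }\lambda.\tag{14}$$
Let $\Pi$ be a finite mixture of tasks that induces $\frac12(P_0+P^*)$. Then $F^*$ minimizes (2) among all real functions.

**All minimizers have the same losses.** Let $F$ be another minimizer. We have $g_{(F+F^*)/2}\le(g_F+g_{F^*})/2$. The square is strictly convex and every sequence in $\Omega$ has positive probability, so optimality forces $g_F=g_{F^*}$ on $\Omega$. Thus (14) also holds for $F$. A successful attack on $\operatorname{sgn}F$ implies $g_F\ge1$, so its error is at most $8R_N$.

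**The transformer attains the minimum.** By convexity and exchangeability, averaging $F^*$ over all orders of the demonstrations gives another minimizer. This function depends only on the query and the multiset of demonstrations.

With zero key–query weights and the identity value matrix, the attention layer outputs the query's one-hot vector plus the normalized histogram of the demonstrations. This vector determines the query and the multiset. A sufficiently wide ReLU network interpolates any function on the finitely many such vectors. The transformer therefore attains the minimum over all functions, and the preceding argument applies to each of its global minimizers. ∎
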